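\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={$(\roman*)$}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Exact Weighted Sobolev Approximation Rates for\\
Shallow Neural Networks on Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
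We study the approximation of the spectral Barron space $\B_{\ell+s}$ on all of
$\R^d$ by shallow networks with $N$ neurons. The error is measured in
$W^{\ell,p}$, $2\le p<\infty$, with weight $(1+|x|)^{-u}$. Put $\kappa=u-d/p$
and $a=\min\{s,\kappa\}$. Abdeljawad and Dittrich proved the rate $N^{-1/2}$
for $a>1$. We first show that $s\ge1/2$ and $\kappa>1/2$ suffice, for the same
activation functions, for arbitrary weights with the same tail, and with a
dimension-free constant. We then determine the exact order of approximation for
all $s,\kappa>0$ and spline activations of sufficient order. The exponent is
$\min\{a,\frac12+\frac{2a-1}{2d}\}$, and logarithmic factors, which we find
exactly, occur only for $s=\kappa$ or $\kappa=1/2$. The upper bounds also cover
the usual smooth activations. The lower bounds allow unrestricted network
parameters and, apart from one logarithmic case, extend to the Gaussian and GELU.
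\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are used in scientific computing as trial functions for
problems whose dimension is too high for grids. Many of these problems, such as
Schr\"odinger and Fokker--Planck equations, are posed on the whole space. An
approximation theory for them has to account for the neurons that are spent far
from the origin as well as for those that resolve high frequencies.

The standard model class for shallow networks goes back to \citet{Barron}. He
combined a Fourier representation with the sampling argument of Maurey
\citep{Pisier} to obtain the rate $N^{-1/2}$ on bounded domains. The result was
extended to Sobolev norms and decaying activation functions by \citet{HSWA} and
\citet{SX20}. Write $\B_{\ell+s}$ for the spectral Barron space with $s$ orders
of smoothness in excess of the order $\ell$ of the error norm. On a cube,
\citet{SX22} showed that $s=1/2$ already gives the rate $N^{-1/2}$ in $H^\ell$
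for ReLU$^k$ networks. For larger $s$ they obtained the exponent
$\frac12+\frac{2s-1}{2(d+1)}$ up to saturation, and for cosine networks the
exponent $\frac12+\frac sd$. \citet{LMY} proved the sharp rate $N^{-s}$,
$0<s\le1/2$, in $L^p$ of the cube, with dimension-free constants.

Less is known on unbounded domains. \citet{NS} prove sampling rates in weighted
Sobolev spaces for targets whose ridgelet transform lies in a weighted $L^2$
space. \citet{AC} treat targets in modulation spaces by means of windowed
neurons. For the spectral Barron space and ordinary neurons, the best result
that we know is the main theorem of \citet{AD}. With $\br x=1+|x|$, it states
that
\begin{equation}\label{eq:AD}
 \inf_{f_N\in\Sigma_N(\varrho)}\|f-f_N\|_{W^{\ell,p}(\br\cdot^{-u})}
 \lesssim N^{-1/2}\|f\|_{\B_{\ell+s}}
 \qquad\text{if }1<s\le v\text{ and }u-\frac dp>s.
\end{equation}
Here $2\le p<\infty$, and $\Sigma_N(\varrho)$ is the set of networks with $N$
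neurons and a nonzero activation function
$\varrho\in W^{\ell,\infty}(\br\cdot^v;\R)$. This theorem does not cover slowly
decaying weights, and it does not say whether its rate can be improved.

\subsection{Contributions and Discussion}

Throughout, $d\ge1$ and $\ell\ge0$ are integers, $2\le p<\infty$,
$p'=p/(p-1)$, and $N\ge2$. Our first result weakens the hypotheses of
\eqref{eq:AD} on both the target and the weight. A weight
$\omega:\R^d\to[0,\infty)$ enters only through its tail,
\[
 [\omega]_\kappa:=\sup_{R\ge1}R^\kappa\|\omega\|_{L^p(\{\br x\ge R\})}.
\]
For $\omega=\br\cdot^{-u}$ with $up>d$, this is finite for $\kappa=u-d/p$.

\begin{theorem}[Dimension-Free Approximation]\label{thm:free}
Let $s,\kappa>0$ and $v>1$. Suppose that $\varrho$, or some univariate network
with activation $\varrho$, is a nonzero element of
$W^{\ell,\infty}(\br\cdot^v;\R)$. Then, for every weight $\omega$ and every
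$f\in\B_{\ell+s}$,
\[
 \inf_{f_N\in\Sigma_N(\varrho)}\|f-f_N\|_{W^{\ell,p}(\omega)}
 \le C[\omega]_\kappa\|f\|_{\B_{\ell+s}}
 \begin{cases}
  N^{-1/2}(\log N)^{1/2+1/p},&\kappa=\frac12\le s,\\
  N^{-\min\{s,\kappa,1/2\}},&\text{otherwise}.
 \end{cases}
\]
The constant $C$ depends only on $\varrho,v,\ell,p,s,\kappa$.
\end{theorem}

Weights may be singular and may vanish, so arbitrary domains are included. In
particular, on a bounded domain $\mathcal U$ the rate $N^{-1/2}$ holds for all
$\omega\in L^p(\mathcal U)$ and $f\in\B_{\ell+1/2}$. The companion theorem of
\citet{AD} for bounded domains needs a radial Muckenhoupt weight, a Fourier
condition on $\mathcal U$, and a higher Barron order.

Our main result concerns the worst-case error
\[
 E_N:=\sup_{\|f\|_{\B_{\ell+s}}\le1}\ \inf_{f_N\in\Sigma_N(\varrho)}
 \|f-f_N\|_{W^{\ell,p}(\br\cdot^{-u})}.
\]
It uses two properties of activation functions, defined in
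Section~\ref{sec:act}. The \emph{order} measures smoothness: ReLU$^k$ with
$k\ge\ell$ has order $k+1-\ell$, and the Gaussian, GELU, softplus, $\tanh$ and
the logistic function have every order. An activation is \emph{tame} if its
univariate networks with $n$ neurons have $O(n)$ sign changes. Piecewise
polynomials, the Gaussian and GELU are tame.

\begin{theorem}[Exact Order over Unbounded Domain]\label{thm:main}
Let $s>0$ and $\kappa:=u-d/p>0$. Set
\[
 a:=\min\{s,\kappa\},\qquad
 \theta:=\min\Big\{a,\ \frac12+\frac{2a-1}{2d}\Big\},
\]
and
\begin{equation}\label{eq:gamma}
 \gamma:=\begin{cases}
  (\theta-1/p')_+,&s=\kappa>\frac12,\\
  \frac12+\frac1p,&\kappa=\frac12\le s,\ p>2,\ d\ge2,\\
  0,&\text{otherwise}.
 \end{cases}
\end{equation}
\begin{enumerate}
\item If $\varrho$ has order $r>a$, then
 $E_N\lesssim N^{-\theta}(\log N)^\gamma$.
\item If $\varrho$ is piecewise polynomial, then
 $E_N\gtrsim N^{-\theta}(\log N)^\gamma$. Outside the second case of
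 \eqref{eq:gamma}, this holds for every tame $\varrho$.
\item If $d\ge2$, then $E_N\gtrsim N^{-1/2-a/(d-1)}$ for every $\varrho$ of
 polynomial growth.
\end{enumerate}
\end{theorem}

Thus $E_N\asymp N^{-\theta}(\log N)^\gamma$ for ReLU$^k$ whenever $k+1>\ell+a$.
We point out three consequences.

First, for smooth activations the rate \eqref{eq:AD} is nowhere optimal: in its
whole range of parameters we obtain $N^{-1/2-(2s-1)/(2d)}$. For $a>1/2$ the
upper bound again holds for all weights with $[\omega]_\kappa<\infty$
(Theorem~\ref{thm:fast}).

Second, the decay of the weight limits the exponent in the same way as the
smoothness of the target. Once $s>\kappa$, further smoothness gains nothing,
and by $(iii)$ no choice of activation function gives exponents that grow
without bound in $s$.

Third, we obtain the exact range of the Monte Carlo rate. For ReLU$^k$ with
$k\ge\ell$, the bound $E_N\lesssim N^{-1/2}$ holds if and only if $s\ge1/2$ and
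\[
 u\ge\frac dp+\frac12\quad(p=2\text{ or }d=1),\qquad\qquad
 u>\frac dp+\frac12\quad(p>2\text{ and }d\ge2).
\]

Some questions remain open. The constants in Theorem~\ref{thm:main} depend on
$d$. We do not know whether $\tanh$, softplus and the logistic function are
tame, so our only lower bound for them is $(iii)$. We do not determine the rate
for ReLU$^k$ when $k+1\le\ell+a$, and we do not treat $p<2$ or $p=\infty$.

The smoothness threshold $s=1/2$ is due to \citet{SX22} and \citet{LMY} on the
cube, and counting oscillations is a standard source of lower bounds there.
Combining a partition of the parameters with sampling goes back to
\citet{Makovoz}, and its higher-order form to \citet{SX24}. Reducing to
finitely many directions before approximating the profiles is the strategy of
\citet{Petrushev}. Other borrowed tools are credited where they are used.

\section{Preliminaries}\label{sec:prelim}

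We write $e_\xi(x)=e^{\ii\xi\cdot x}$, $\hat f(\xi)=\int fe_{-\xi}\dd x$, and
\[
 \zeta(t):=\min\{1,t\},\qquad
 \A_k:=\{x\in\R^d:2^k\le\br x<2^{k+1}\}\quad(k\ge0).
\]
Norms of sequences are denoted by $\|\cdot\|_p$. Unless stated otherwise,
implied constants may depend on $d,\ell,p,s,\kappa$ and on the activation
function.

\subsection{Weighted Function Spaces}

\begin{definition}[Sobolev and Barron Spaces]
For a measurable $\omega\ge0$ we set
\[
 \|g\|_{W^{\ell,p}(\omega)}
 :=\Big(\sum_{|\alpha|\le\ell}\|\omega\,\partial^\alpha g\|_{L^p}^p\Big)^{1/p},
\]
with the usual change for $p=\infty$, and with the value $\infty$ if the weak
derivatives do not exist. The space $\B_t$ consists of the real
$f\in L^1(\R^d)$ with
\[
 \|f\|_{\B_t}:=(2\pi)^{-d}\int\br\xi^t|\hat f(\xi)|\dd\xi<\infty.
\]
\end{definition}

This Barron norm is $(2\pi)^{-d/2}$ times that of \citet{AD}, so our
dimension-free bounds also hold in their normalization.

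Let $Dg=(\partial^\alpha g)_{|\alpha|\le\ell}$, with Euclidean norm $|Dg|$.
Since $p\ge2$, we have $\|g\|_{W^{\ell,p}(\omega)}\le\|\omega|Dg|\|_{L^p}$. For
univariate $h$ put $|h|_\ell(t)=\max_{i\le\ell}|h^{(i)}(t)|$. The multinomial
theorem gives
\begin{equation}\label{eq:ridge}
 |D[h(w\cdot x)]|\le\br w^\ell\,|h|_\ell(w\cdot x).
\end{equation}

\begin{lemma}[Tail Estimates]\label{lem:tail}
Let $[\omega]_\kappa\le1$. Then, for measurable $F$,
\begin{equation}\label{eq:shell}
 \|\omega F\|_{L^p}\le\big\|\big(2^{-k\kappa}\sup\nolimits_{\A_k}|F|\big)_{k\ge0}\big\|_p.
\end{equation}
For $R\ge1$ and $\beta>0$ we have, with constants independent of $d$,
\[
 \|\omega\,\zeta(\br\cdot/R)^\beta\|_{L^p}\lesssim
 \begin{cases}R^{-\min\{\beta,\kappa\}},&\beta\ne\kappa,\\
 R^{-\kappa}(\log 2R)^{1/p},&\beta=\kappa.\end{cases}
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|\omega\|_{L^p(\A_k)}\le2^{-k\kappa}$. The
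second follows from the first by summing separately over $2^k\le R$ and
$2^k>R$.
\end{proof}

\subsection{Activation Functions}\label{sec:act}

An activation function is a Borel function $\varrho:\R\to\R$ of at most
polynomial growth, and
\[
 \Sigma_N(\varrho):=\Big\{\sum_{i=1}^Nc_i\varrho(w_i\cdot x+b_i):
 c_i,b_i\in\R,\ w_i\in\R^d\Big\}.
\]
Piecewise polynomials are always understood to have finitely many pieces.

\begin{definition}[Order]\label{def:order}
Let $r\ge1$ be an integer. We say that $\varrho$ has \emph{order $r$} if there
is a univariate network $\sigma$ with activation $\varrho$, not almost
everywhere zero, whose distributional derivatives $\sigma^{(i)}$,
$0\le i\le\ell+r$, are measures with
$\int\br t^{r+d}\dd|\sigma^{(i)}|(t)<\infty$.
\end{definition}

For $i\le\ell$ we then have
$|\sigma^{(i)}(t)|\le|\sigma^{(i+1)}|(\{|y|\ge|t|\})\lesssim\br t^{-2}$, so
Theorem~\ref{thm:free} applies to $\varrho$. For ReLU$^k$ we can take a
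B-spline of degree $k$ as $\sigma$. For the smooth examples in the
introduction, a finite difference of order at most two is a Schwartz function.

\begin{definition}[Tame Activation]
A function $g:\R\to\R$ has at least $m$ sign changes if there are
$t_0<\dots<t_m$ with $g(t_{i-1})g(t_i)<0$ for all $i$. We call $\varrho$
\emph{tame} if there is $C_\varrho>0$ such that every univariate network with
$n$ neurons has at most $C_\varrho n$ sign changes.
\end{definition}

Piecewise polynomials are tame, since their networks have $O(n)$ pieces of
bounded degree. A nontrivial combination of $n$ Gaussians with distinct
variances has at most $2(n-1)$ real zeros \citep{KMV}. Upper bounds on the
number of sign changes persist under pointwise limits, so the Gaussian is tame.
The second derivative of GELU is $G-G''$, where $G$ is the standard Gaussian
density. It is a pointwise limit of Gaussian networks with three neurons, so
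GELU is tame by the mean value theorem.

\subsection{Sampling}

We use Rosenthal's inequality in Hilbert spaces \citep[see][]{Pinelis}. For
independent centered random vectors $X_1,\dots,X_n$, it states that
\begin{equation}\label{eq:ros}
 \E\Big|\sum_iX_i\Big|^p\le C_p\Big(\Big(\sum_i\E|X_i|^2\Big)^{p/2}+\sum_i\E|X_i|^p\Big),
\end{equation}
where $C_p$ depends only on $p$. In particular, for independent $X_i$ with
$|X_i|\le B$,
\begin{equation}\label{eq:mc}
 \Big\|\frac1n\sum_{i=1}^n(X_i-\E X_i)\Big\|_{L^p(\PP)}\lesssim Bn^{-1/2}.
\end{equation}
We apply these inequalities at each point $x$ separately. The weight enters
afterwards, through
$\E\|F\|_{W^{\ell,p}(\omega)}^p\le\int\omega(x)^p\,\E|DF(x)|^p\dd x$.

\begin{remark}[Reductions]\label{rem:red}
In all upper bounds we may assume that $[\omega]_\kappa\le1$ and
\begin{equation}\label{eq:red}
 f=\int e_\xi\dd\mu(\xi),\qquad\mu\ge0,\qquad
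 \dd\nu:=\br\xi^{\ell+s}\dd\mu\ \text{ is a probability measure}.
\end{equation}
Indeed, we split $\hat f$ into four nonnegative parts, allow complex outer
coefficients, and take the real part at the end. It also suffices to use $O(N)$
neurons, because the rates change by a bounded factor when $N$ is doubled and
the zero network has error at most $1$. In particular, we may replace $\varrho$
by a fixed univariate network.
\end{remark}

\section{Discretization of Ridge Functions}\label{sec:disc}

In this section $\varrho$ has order $r$, and $\sigma$ is as in
Definition~\ref{def:order}. We first discretize univariate profiles and then
treat functions whose frequencies lie in one dyadic shell.

\subsection{Univariate Profiles}

Fix $\chi\in C_c^\infty((-2,2))$ with $\chi=1$ on $[-1,1]$. Put $\chi_0=\chi$
and $\chi_k=\chi(2^{-k}\cdot)-\chi(2^{1-k}\cdot)$ for $k\ge1$. The next lemma
uses a randomly shifted quadrature rule \citep{CP}.

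\begin{lemma}[Random Quadrature]\label{lem:quad}
Let $\varphi\in C^r(\R)$ satisfy $\|\varphi^{(i)}\|_{L^\infty}\lesssim1$ for
$i\le r$.
\begin{enumerate}
\item For $k\ge0$ and $0<\delta\le1$ there is a random network $H_{k,\delta}$
with $O(2^k/\delta)$ neurons and mean $h_k:=\sigma*(\varphi\chi_k)$ such that,
for each $t$, almost surely
\[
 |h_k|_\ell(t)+\delta^{-r}|H_{k,\delta}-h_k|_\ell(t)\lesssim\zeta(2^{-k}\br t)^r.
\]
\item For $L=2^{k_0}\ge1$ and fixed $0<\beta<r$ there is a random network $H^L$
with $O(L)$ neurons and mean $h^L:=\sigma*(\varphi\chi(\cdot/L))$ such that,
for each $t$, almost surely $|H^L-h^L|_\ell(t)\lesssim\zeta(\br t/L)^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $b$ be uniform on $[0,\delta]$ and set
\[
 H_{k,\delta}(t)=\delta\sum_{z\in\Z}(\varphi\chi_k)(b+\delta z)\,\sigma(t-b-\delta z).
\]
Fix $t$ and $i\le\ell$, and let $g(y)=(\varphi\chi_k)(y)\sigma^{(i)}(t-y)$.
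Both $\|g\|_{L^1}$ and the total mass $\|g^{(r)}\|$ are $O(1)$. If
$\br t\le2^{k-2}$, then $|t-y|\ge2^{k-2}$ on the support of $\chi_k$, and both
are $O(2^{-kr})$. Hence both are $O(\zeta(2^{-k}\br t)^r)$, which gives the
bound on $h_k$.

The error $H_{k,\delta}^{(i)}(t)-h_k^{(i)}(t)$ equals
$P(b):=\delta\sum_zg(b+\delta z)-\int g$. The function $P$ is $\delta$-periodic
with mean zero, and $P^{(r)}$ has mass at most $\delta\|g^{(r)}\|$ per period.
Integrating $r$ times gives $\|P\|_{L^\infty}\le\delta^r\|g^{(r)}\|$.

$(ii)$ Take $H^L=\sum_{k\le k_0}H_{k,\delta_k}$ with
$\delta_k=(2^k/L)^{\beta/r}$. Since $0<\beta<r$,
\[
 \sum_{k\le k_0}2^k/\delta_k\lesssim L,\qquad
 \sum_{k\le k_0}(2^k/L)^\beta\zeta(2^{-k}\br t)^r\lesssim\zeta(\br t/L)^\beta.\qedhere
\]
\end{proof}

\subsection{One Frequency Shell}\label{sec:oneshell}

Assume $r>a$, and assume $a>1/2$ or $d=1$. Then $d\theta=\frac{d-1}2+a$. Fix
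$\epsilon>0$ with $0<a-\epsilon<a+\epsilon<r$, and with $a-\epsilon>1/2$ if
$d\ge2$. For real $n,M>0$ define
\[
 \Phi_n(M):=n^{-\theta}M^a\min\{Mn^{-1/d},\,n^{1/d}M^{-1}\}^\epsilon.
\]
This function is increasing in $M$, and $\Phi_n(2M)\lesssim\Phi_n(M)$.

\begin{proposition}[Pointwise Error Profile]\label{prop:shell}
Let $\mu$ be a probability measure on $\{1\le|\xi|_\infty<2\}$ and
$g=\int e_\xi\dd\mu$. For each $n>0$ there is a random network $G$ with at most
$Cn$ neurons such that
\[
 \|D(g-G)(x)\|_{L^p(\PP)}\lesssim\Phi_n(\br x)\qquad\text{for all }x\in\R^d.
\]
\end{proposition}

\begin{proof}
If $n<1$, then $\Phi_n(\br x)\ge1$ and we take $G=0$. Otherwise choose
$L=2^{k_0}\in(n^{1/d}/2,n^{1/d}]$ and put $J=L^{d-1}$, so that
\begin{equation}\label{eq:Phi}
 \Phi_n(M)\asymp J^{-1/2}\min\{(M/L)^{a+\epsilon},(M/L)^{a-\epsilon}\}.
\end{equation}
Let $I\subset(0,\infty)$ be a nondegenerate compact interval on which
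$\hat\sigma$ does not vanish. Split $\mu$ into a bounded number of pieces and
permute coordinates. We may then assume that $\mu$ is carried by the points
\[
 \xi=\rho\,w(y),\qquad\rho\in I,\quad w(y)=c\,(1,y),\quad y\in[-1,1]^{d-1},
\]
where $c\ne0$ belongs to a fixed finite set.

\emph{Step 1: Directions.} Divide $[-1,1]^{d-1}$ into $J$ cubes of side $2/L$.
On each cube, interpolate $y\mapsto e_{\rho w(y)}$ at a tensor grid of
equispaced nodes, with degree $r-1$ in each variable. Let $P_\xi$ be the value
of this interpolant at the point $y$ that belongs to $\xi$. For $d=1$ this
means $P_\xi=e_\xi$. For $|\alpha|\le\ell$, the function
$y\mapsto\partial_x^\alpha e_{\rho w(y)}(x)$ is bounded, and its derivatives of
order $r$ are $O(\br x^r)$. Hence
$|D(e_\xi-P_\xi)(x)|\lesssim\zeta(\br x/L)^r$. Draw $\xi_1,\dots,\xi_J$
independently from $\mu$ and put
\[
 G_1=\int P_\xi\dd\mu(\xi)+\frac1J\sum_{i=1}^J(e_{\xi_i}-P_{\xi_i}).
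\]
By \eqref{eq:mc},
$\|D(g-G_1)(x)\|_{L^p(\PP)}\lesssim J^{-1/2}\zeta(\br x/L)^r$.

Grouping by direction, $G_1$ is a sum of $O(J)$ functions
$\int_Ie^{\ii\rho w\cdot x}\dd\lambda(\rho)$ with $|w|\lesssim1$. The total
variations of the measures $\lambda$ have a bounded sum. Split each measure
into equal parts of total variation at most $1/J$. This gives
\[
 G_1(x)=\frac1J\sum_{i=1}^{J'}h_i(w_i\cdot x),\qquad J'\asymp J,\qquad
 h_i(t)=\int_Ie^{\ii\rho t}\dd\lambda_i(\rho),\quad\|\lambda_i\|\le1.
\]
We have $h_i=\sigma*\varphi_i$ with
$\varphi_i(b)=\int_Ie^{\ii\rho b}\hat\sigma(\rho)^{-1}\dd\lambda_i(\rho)$. So
Lemma~\ref{lem:quad} applies, and $h_i=h_i^L+\sum_{k>k_0}h_{i,k}$. From now on
we condition on $G_1$.

\emph{Step 2: Small biases.} Replace the $h_i^L$ by independent networks
$H_i^L$ from Lemma~\ref{lem:quad}$(ii)$ with $\beta=a+\epsilon$. This costs
$O(JL)=O(n)$ neurons. By \eqref{eq:mc}, the error at $x$ is
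$O(J^{-1/2}\zeta(\br x/L)^{a+\epsilon})$.

\emph{Step 3: Large biases.} As in multilevel Monte Carlo methods
\citep{Heinrich}, we use fewer samples on the more expensive levels. For
$k>k_0$ let $J_k=\lfloor J(L/2^k)^{2(a-\epsilon)}\rfloor$. Replace
$J^{-1}\sum_ih_{i,k}(w_i\cdot x)$ by the average of $J_k$ independent copies of
its unbiased estimator
\[
 (J'/J)\,H_{i,k,1}(w_i\cdot x),\qquad i\text{ uniform in }\{1,\dots,J'\},
\]
or by zero if $J_k=0$. Here $H_{i,k,1}$ is the network of
Lemma~\ref{lem:quad}$(i)$ for $\varphi_i$ and $\delta=1$. The cost is
$O(\sum_k2^kJ_k)=O(JL)$, since $2(a-\epsilon)>1$ if $d\ge2$ and all $J_k$
vanish if $d=1$. By Lemma~\ref{lem:quad}$(i)$ and \eqref{eq:mc}, the error at
$x$ is at most a constant times
\begin{align*}
 \sum_{k>k_0}(1+J_k)^{-1/2}\zeta(2^{-k}\br x)^r
 &\le J^{-1/2}\sum_{k>k_0}(2^k/L)^{a-\epsilon}\zeta(2^{-k}\br x)^r\\
 &\lesssim J^{-1/2}\min\{(\br x/L)^r,(\br x/L)^{a-\epsilon}\}.
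\end{align*}
By \eqref{eq:Phi}, all three errors are $O(\Phi_n(\br x))$.
\end{proof}

\section{Approximation of Barron Spaces}\label{sec:upper}

We now prove the upper bounds, using the reductions of Remark~\ref{rem:red}.
Rates up to $N^{-1/2}$, faster rates, and the critical weight for $p=2$ need
different constructions and are treated in turn.

\subsection{Dimension-Free Rates}

The construction starts from the representation of a plane wave by translates
of $\varrho$ \citep{HSWA,SX20,AD}. We truncate and renormalize it, and we adapt
the distribution of the biases to $N$ and to the weight.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
No constant in this proof depends on $d$. We may assume that $\varrho$ itself
lies in $W^{\ell,\infty}(\br\cdot^v;\R)$. Lowering $s$ or $\kappa$ weakens the
hypotheses. We can therefore arrange, with an auxiliary exponent $\beta$, one
of the cases
\[
 \text{(a) }s=\kappa<\beta<\tfrac12,\qquad
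 \text{(b) }s=\tfrac12<\beta<\min\{\kappa,1,v-\tfrac12\},\qquad
 \text{(c) }s=\kappa=\beta=\tfrac12.
\]
Let $n=N$ in cases (a) and (b), and $n=N/\log N$ in case (c). For
$\br\xi\le n$ put
\[
 R_\xi=(n/\br\xi)^{1/\max\{1,2\beta\}},\qquad
 \varepsilon_\xi(x)=\br\xi^{-s}\zeta(\br x/R_\xi)^\beta.
\]
For $\br\xi>n$ put $\varepsilon_\xi(x)=\br\xi^{-s}$. By Lemma~\ref{lem:tail},
uniformly in $\xi$,
\[
 \|\omega\varepsilon_\xi\|_{L^p}\lesssim
 \begin{cases}N^{-s}&\text{in cases (a) and (b)},\\
 N^{-1/2}(\log N)^{1/2+1/p}&\text{in case (c)}.\end{cases}
\]
It thus suffices to construct a random network $F$ with $N$ neurons such that
\begin{equation}\label{eq:goal}
 \E|D(f-F)(x)|^p\lesssim\int\varepsilon_\xi(x)^p\dd\nu(\xi).
\end{equation}

\emph{Step 1: Truncation.} Choose $\tau>0$ with $\hat\varrho(\tau)\ne0$, and let
$c_T(t)=\int_{t-T}^{t+T}\varrho(y)e^{-\ii\tau y}\dd y$. There is $T_0\ge1$ with
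$|c_T(0)|\ge|\hat\varrho(\tau)|/2$ for all $T\ge T_0$. For such $T$ define
\[
 g_T(t):=\frac1{c_T(0)}\int_{-T}^T\varrho(t-b)e^{\ii\tau b}\dd b
 =e^{\ii\tau t}\,\frac{c_T(t)}{c_T(0)}.
\]
The derivatives of $c_T$ of orders $0,\dots,\ell$ are uniformly bounded. Those
of orders $1,\dots,\ell+1$ are $O(1/T)$ on $|t|\le T/2$. Hence
$|g_T-e^{\ii\tau\cdot}|_\ell(t)\lesssim\zeta(\br t/T)$.

For $\br\xi\le n$ take $T_\xi=T_0\br\xi R_\xi$, and write $t=\xi\cdot x/\tau$.
Since $\br\xi+|t|\lesssim\br\xi\br x$ and $\beta\le1$, estimate
\eqref{eq:ridge} gives
\begin{equation}\label{eq:bias}
 |D[e_\xi(x)-g_{T_\xi}(t)]|\lesssim\br\xi^{\ell+s}\varepsilon_\xi(x).
\end{equation}
For $\br\xi>n$ the same bound holds with zero in place of $g_{T_\xi}$.

\emph{Step 2: Sampling.} For $\br\xi\le n$ and $|b|\le T_\xi$ let
\[
 \lambda_\xi(b)=\Big(\frac{T_\xi}{\br\xi+|b|}\Big)^{2\beta}\ge\frac14,\qquad
 Z_\xi=\int_{-T_\xi}^{T_\xi}\lambda_\xi(b)\dd b.
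\]
In the three cases, $Z_\xi$ is bounded by a constant times $T_\xi$,
$\br\xi R_\xi^{2\beta}$ and $T_\xi\log N$, respectively. So
$Z_\xi\lesssim N$. Draw $\xi$ from $\nu$. If $\br\xi>n$, set $X=0$. Otherwise
draw $b$ with density $\lambda_\xi/Z_\xi$ and set
\[
 X(x)=\frac{Z_\xi\,e^{\ii\tau b}}{c_{T_\xi}(0)\,\lambda_\xi(b)\,\br\xi^{\ell+s}}\,
 \varrho(\xi\cdot x/\tau-b).
\]
By \eqref{eq:bias}, $|D(f-\E X)(x)|\lesssim\int\varepsilon_\xi(x)\dd\nu(\xi)$.

Let $q\in\{2,p\}$. From $\lambda_\xi\ge1/4$ and
$\br\xi+|b|\le(\br\xi+|t|)\br{t-b}$ we get
\[
 \lambda_\xi(b)^{1-q}\lesssim\lambda_\xi(b)^{-q/2}
 \lesssim\zeta(\br x/R_\xi)^{\beta q}\br{t-b}^{\beta q}.
\]
Since $(v-\beta)q>1$, it follows that
\[
 N^{1-q}\,\E|DX(x)|^q\lesssim\int_{\br\xi\le n}\br\xi^{-sq}
 \int_{-T_\xi}^{T_\xi}\frac{\lambda_\xi(b)^{1-q}}{\br{t-b}^{vq}}\dd b\dd\nu(\xi)
 \lesssim\int\varepsilon_\xi(x)^q\dd\nu(\xi).
\]
Let $F$ be the average of $N$ independent copies of $X$. Then \eqref{eq:ros}
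and Jensen's inequality give \eqref{eq:goal}.
\end{proof}

\subsection{Rates beyond Monte Carlo}

\begin{theorem}[Higher-Order Approximation]\label{thm:fast}
Let $s,\kappa>0$, and define $a$ and $\theta$ as in Theorem~\ref{thm:main}.
Assume $a>1/2$ or $d=1$, and let $\varrho$ have order $r>a$. Then, for every
weight $\omega$ and every $f\in\B_{\ell+s}$,
\[
 \inf_{f_N\in\Sigma_N(\varrho)}\|f-f_N\|_{W^{\ell,p}(\omega)}
 \lesssim[\omega]_\kappa\|f\|_{\B_{\ell+s}}N^{-\theta}
 \begin{cases}1,&s\ne\kappa,\\(\log N)^{(\theta-1/p')_+},&s=\kappa.\end{cases}
\]
\end{theorem}

\begin{proof}
For $j\in\Z$, let $\mu_j$ and $\nu_j$ be the masses that $\mu$ and $\nu$ give
to $\{2^j\le|\xi|_\infty<2^{j+1}\}$. Let $f_j$ be the corresponding part of
$f$. Proposition~\ref{prop:shell} and a dilation give, for any $n_j>0$, a
random network $G_j$ with at most $Cn_j$ neurons such that
\begin{equation}\label{eq:dilate}
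 \|D(f_j-G_j)(x)\|_{L^p(\PP)}\lesssim\mu_j\,2^{\ell j_+}\,\Phi_{n_j}(\br{2^jx}).
\end{equation}

\emph{Step 1: Low frequencies.} Put $\beta=\min\{1,a\}/2$ and
$j_0=\lceil\theta\beta^{-1}\log_2N\rceil$. We first move the mass of
$\{|\xi|_\infty<2^{-j_0}\}$ to the point $(2^{-j_0},0,\dots,0)$. This changes
$Df(x)$ by $O(\zeta(2^{-j_0}\br x)^\beta)$, which is $O(N^{-\theta})$ in norm
by Lemma~\ref{lem:tail}.

For $-j_0\le j<0$ take $n_j=N/j^2$. We have
$\Phi_{n_j}(\br{2^jx})\lesssim\Phi_{n_j}(1)+\Phi_{n_j}(2^j\br x)$. By
\eqref{eq:shell}, the weighted norm of this function is at most a constant
times
\[
 \Phi_{n_j}(1)+\sum_{k\ge0}2^{-ka}\Phi_{n_j}(2^{j+k})
 \lesssim n_j^{-\theta-\epsilon/d}+2^{ja}n_j^{-\theta}\lesssim N^{-\theta},
\]
where we used $|j|\lesssim\log N$. Since $\sum_j\mu_j\le1$, the low frequencies
contribute $O(N^{-\theta})$ to the error and use $O(N)$ neurons.

\emph{Step 2: High frequencies.} For $j\ge0$ take $n_j=N\lambda_j$, where
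$0<\lambda_j\le1$ and $\sum_j\lambda_j\lesssim1$. Put
\[
 \Lambda=d^{-1}\log_2N,\qquad k_j=\Lambda-j+d^{-1}\log_2\lambda_j.
\]
Since $\mu_j2^{\ell j}\le\nu_j2^{-js}$, estimates \eqref{eq:dilate} and
\eqref{eq:shell} bound the error by a constant times
\[
 N^{-\theta}\Big\|\Big(\sum_{j\ge0}t_{jk}\Big)_{k\ge0}\Big\|_p,\qquad
 t_{jk}=\nu_j\lambda_j^{-\theta}\,2^{-j(s-a)-k(\kappa-a)-\epsilon|k-k_j|}.
\]
Note that
$2^{-\epsilon|k-k_j|}\le\lambda_j^{-\epsilon}2^{-\epsilon|j+k-\Lambda|}$.

If $s>\kappa$, take $\lambda_j=(1+j)^{-2}$. The factor $2^{-j(s-a)}$ gives
$\sum_kt_{jk}\lesssim\nu_j$, which proves the claim.

If $s<\kappa$, take $\lambda_j=(1+|j-\Lambda|)^{-2}$. For some $\epsilon'>0$,
\[
 \sum_{k\ge0}2^{-k(\kappa-a)-\epsilon|j+k-\Lambda|}\lesssim2^{-\epsilon'|j-\Lambda|},
\]
so again $\sum_kt_{jk}\lesssim\nu_j$. The same choice and estimate handle the
indices $j>\Lambda$ when $s=\kappa$.

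It remains to treat $s=\kappa$ and $0\le j\le\Lambda$. We use a frequency
envelope in the sense of \citet{Tao},
\[
 \lambda_j=\max\Big\{\frac1{1+\Lambda},\ \max_{i\ge0}2^{-|i-j|/2}\nu_i\Big\}.
\]
Then $\nu_j\le\lambda_j\le1$, $\sum_{j\le\Lambda}\lambda_j\lesssim1$, and
$k_j-k_{j+1}\ge1/2$. Hence the matrix $(2^{-\epsilon|k-k_j|})_{k,j}$ has
bounded row and column sums. Schur's test gives
\[
 \Big\|\Big(\sum_{j\le\Lambda}t_{jk}\Big)_k\Big\|_p^p
 \lesssim\sum_{j\le\Lambda}\lambda_j^{(1-\theta)p}
 \lesssim(1+\Lambda)^{(1-(1-\theta)p)_+}=(1+\Lambda)^{p(\theta-1/p')_+}.\qedhere
\]
\end{proof}

\subsection{The Critical Weight for $p=2$}

For $p=2$ and $\kappa=1/2$, the logarithm in Theorem~\ref{thm:free} can be
removed for the polynomial weight. We let the truncation radius depend on the
local concentration of $\nu$, using an adaptive partition in the manner of
\citet{BS}. The truncation errors then turn out to be almost orthogonal.

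\begin{theorem}[Critical Weight]\label{thm:crit}
If $p=2$, $u=(d+1)/2$, $s\ge1/2$, and $\varrho$ has order $r\ge1$, then
$E_N\lesssim N^{-1/2}$.
\end{theorem}

\begin{proof}
We may take $s=1/2$ and replace the squared weight by
$W(x)=(1+|x|^2)^{-(d+1)/2}$.

\emph{Step 1: Partition.} We consider half-open dyadic cubes $Q$ in frequency
space, of side $1/R_Q\le1$ and with center $\xi_Q$. Let $Q^0$ be the unit cube
containing $Q$, and put
\[
 \lambda_Q=\br{\xi_{Q^0}},\qquad M_Q=\lambda_QR_Q,\qquad
 c_Q=\nu(Q)\lambda_Q^{-1/2}\asymp\mu(Q)\lambda_Q^\ell.
\]
Call $Q$ heavy if $\nu(Q)>M_Q/N$. There are finitely many heavy cubes, and
parents of heavy cubes are heavy. The maximal cubes that are not heavy form a
partition $\mathcal Q$ of $\R^d$. The minimal heavy cubes are disjoint, and
$M_Q$ halves on passing to the parent. Therefore
\[
 \sum_{Q\in\mathcal Q,\ R_Q>1}M_Q\lesssim\sum_{Q\text{ heavy}}M_Q
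 \le2\sum_{Q\text{ minimal heavy}}M_Q\le2N.
\]

\emph{Step 2: The network.} Fix $\tau>0$ with $\hat\sigma(\tau)\ne0$. Apply
Lemma~\ref{lem:quad}$(ii)$ with $\varphi(b)=e^{\ii\tau b}/\hat\sigma(\tau)$ and
$\beta=3/4$. The mean of $H^L$ is $e^{\ii\tau t}(1-b_L(t))$, where
\[
 b_L(t)=\frac1{\hat\sigma(\tau)}\int\sigma(y)e^{-\ii\tau y}\,
 (1-\chi)\Big(\frac{t-y}L\Big)\dd y.
\]
For $|t|\le L/2$, only $|y|\ge L/2$ contributes. Hence, for every fixed
$i\ge0$,
\begin{equation}\label{eq:bL}
 |b_L^{(i)}(t)|\lesssim L^{-i}\zeta(\br t/L)^{d+1}.
\end{equation}
Discard the cubes with $\mu(Q)=0$. For $Q\in\mathcal Q$ with $R_Q>1$, choose a
power of two $L_Q\asymp M_Q$, draw $\xi$ from the normalized restriction of
$\mu$ to $Q$, and put $F_Q(x)=\mu(Q)H^{L_Q}(\xi\cdot x/\tau)$. All random
choices are independent. The sum $F$ of these networks has $O(N)$ neurons.

Lemma~\ref{lem:quad}, estimate \eqref{eq:bL} and $|\xi-\xi_Q|\lesssim1/R_Q$
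give
\[
 |D(F_Q-\mu(Q)e_{\xi_Q})(x)|\lesssim c_Q\,\zeta(\br x/R_Q)^{3/4}.
\]
By independence and Lemma~\ref{lem:tail},
\[
 \E\|F-\E F\|_{W^{\ell,2}(\br\cdot^{-u})}^2
 \lesssim\sum_{Q\in\mathcal Q}\frac{c_Q^2}{R_Q}
 =\sum_{Q\in\mathcal Q}\frac{\nu(Q)^2}{M_Q}\le\frac1N.
\]

\emph{Step 3: The mean.} We have $f-\E F=\sum_{Q\in\mathcal Q}B_Q$ with
\[
 B_Q(x)=\int_Qe_\xi(x)\,b_{L_Q}(\xi\cdot x/\tau)\dd\mu(\xi),
\]
where $b_{L_Q}$ is read as $1$ if $R_Q=1$. Fix $|\alpha|\le\ell$ and write
$\partial^\alpha B_Q=e_{\xi_Q}A_Q$. By \eqref{eq:bL}, the derivatives of $A_Q$
of order $i\le d+1$ are $O(c_QR_Q^{-i}\zeta(\br x/R_Q)^{d+1})$. Those of $W$
are $O(\br x^{-i}W)$, and $\br x^{-i}\zeta(\br x/R_Q)^{d+1}\le R_Q^{-i}$.

Let $R_Q\le R_{Q'}$. The derivatives of $A_Q\overline{A_{Q'}}W$ of order
$i\le d+1$ are then bounded by a constant times
$c_Qc_{Q'}R_Q^{-i}\zeta(\br x/R_{Q'})^{d+1}W$. The integral of this bound is
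$O(c_Qc_{Q'}R_Q^{-i}/R_{Q'})$. Integration by parts yields
\[
 \Big|\int\partial^\alpha B_Q\,\overline{\partial^\alpha B_{Q'}}\,W\dd x\Big|
 \lesssim\frac{c_Qc_{Q'}}{R_{Q'}}\br{R_Q(\xi_Q-\xi_{Q'})}^{-d-1}.
\]
Since $Q$ is not heavy,
\[
 c_Qc_{Q'}\le\frac{R_Q\,\nu(Q')}N\Big(\frac{\lambda_Q}{\lambda_{Q'}}\Big)^{1/2}
 \lesssim\frac{R_Q\,\nu(Q')}N\br{R_Q(\xi_Q-\xi_{Q'})}^{1/2}.
\]
Consequently,
\[
 \int|\partial^\alpha(f-\E F)|^2W\dd x\lesssim\frac1N\sum_{Q'}\nu(Q')
 \sum_{Q:\,R_Q\le R_{Q'}}\frac{R_Q}{R_{Q'}}\br{R_Q(\xi_Q-\xi_{Q'})}^{-d-1/2}
 \lesssim\frac1N.
\]
In the last step, the points $R_Q\xi_Q$ with a fixed value of $R_Q$ lie in a
translate of $\Z^d$, and the remaining sum over $R_Q$ is geometric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$]
If $a>1/2$ or $d=1$, use Theorem~\ref{thm:fast}, and note that
$(\theta-1/p')_+=0$ when $a\le1/2$. If $\kappa=1/2\le s$ and $p=2$, use
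Theorem~\ref{thm:crit}. In all other cases use Theorem~\ref{thm:free}.
\end{proof}

\section{Lower Bounds over Unbounded Domain}\label{sec:lower}

In this section $\omega=\br\cdot^{-u}$ and $\kappa=u-d/p>0$. Given a network,
we construct a test function that annihilates each of its neurons but
correlates with the target. No bound on the network parameters is then needed.
Since $E_N$ is nonincreasing, we may assume that $N$ is large.

We may use as a target any real $f=\int e_\xi\dd\mu$ with
$\int\br\xi^{\ell+s}\dd|\mu|\lesssim1$. Indeed, the functions
$fe^{-\delta|x|^2}$, $0<\delta\le1$, are bounded in $\B_{\ell+s}$ and tend to
$f$ in $W^{\ell,p}(\omega)$ as $\delta\to0$. So $E_N$ is at least a constant
times the distance from $f$ to $\Sigma_N(\varrho)$.

\subsection{Test Functions}

Let $|\varrho(t)|\lesssim\br t^m$ with $m\ge0$. Fix an integer
$K>\max\{m+d/2,\,p(u+1)/2\}$, so that also $K>\kappa+d/2+1$. Fix an even
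integer $q>K+\ell$. If $\varrho$ is piecewise polynomial, we also take $q$
larger than the degrees of its pieces. Choose a nonzero, nonnegative
$\phi_0\in C_c^\infty((-\frac14,\frac14))$ and set
\[
 \phi=\sum_{i=0}^q(-1)^i\binom qi\phi_0(\cdot-i),\qquad
 U(\rho)=(\ii\rho)^{-\ell}\hat\phi(\rho).
\]
Since $\hat\phi(\rho)=(1-e^{-\ii\rho})^q\hat\phi_0(\rho)$, the function $U$ is
Schwartz and vanishes at zero to order greater than $K$. With
$\Delta_\delta g=g-g(\cdot+\delta)$, define
\begin{equation}\label{eq:T}
 T_{\lambda,j}\,g:=\int\phi(t-j)g(t/\lambda)\dd t
 =\int\phi_0(t-j)(\Delta_{1/\lambda}^qg)(t/\lambda)\dd t.
\end{equation}
This functional depends only on the values of $g$ on
$I_{\lambda,j}:=\lambda^{-1}[j-\frac14,j+q+\frac14]$. For $j\in\Z$,
\begin{equation}\label{eq:cos}
 T_{\lambda,j}\cos(\pi\lambda\,\cdot)=(-1)^jc_0,\qquad
 c_0:=2^q\int\phi_0(t)\cos(\pi t)\dd t>0.
\end{equation}

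Write $x=(x_1,x')$. Fix a real $V\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with
$V(0)=1$. Let $1\le R\le M$ and $\lambda=M/R$, and let
$\mathcal Y\subset[0,1]^{d-1}$ be $1/M$-separated in the maximum norm. The
\emph{cells} $y+M^{-1}(-\frac12,\frac12)^{d-1}$, $y\in\mathcal Y$, are
disjoint. For $d=1$ there is a single cell and $V=1$. A neuron
$\varrho(w\cdot x+b)$ with $w_1\ne0$ can be written as $g(x_1+y'\cdot x')$. We
call $g$ its \emph{profile}, and we say that the neuron lies in a cell if $y'$
does.

For real coefficients $z=(z_{y,j})$, indexed by $y\in\mathcal Y$ and the
integers $M<j\le2M$, define $\psi=\lambda^{d-\ell}\Psi(\lambda\,\cdot)$ by
\begin{equation}\label{eq:psi}
 \hat\Psi(\xi)=U(\xi_1)\sum_{y\in\mathcal Y}Z_y(\xi_1)\,
 V\big(M(\xi'/\xi_1-y)\big),\qquad Z_y(\rho)=\sum_jz_{y,j}e^{-\ii j\rho},
\end{equation}
with $\hat\Psi(\xi)=0$ for $\xi_1=0$. These functions are related to ridgelets
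\citep{Candes}: their Radon transforms are localized in both direction and
offset.

\begin{lemma}[Properties of the Test Functions]\label{lem:test}
\leavevmode
\begin{enumerate}
\item $\|\br{x/R}^K\psi\|_{L^2}\lesssim\lambda^{-\ell}R^{-d/2}M^{1/2}\|z\|_2$.
\item Let $|g(t)|\lesssim\br t^m$. If $w_1=0$, then
$\int g(w\cdot x)\,\partial_1^\ell\psi\dd x=0$. For $y'\in\R^{d-1}$,
\[
 \int g(x_1+y'\cdot x')\,\partial_1^\ell\psi\dd x
 =\sum_{y\in\mathcal Y}V(M(y'-y))\sum_jz_{y,j}\,T_{\lambda,j}\,g.
\]
\item Let $R$ run through finitely many powers of $8$, and let $\psi_R$ be
built from parameters $M_R$, $\lambda_R$, $z_R$. Then $\psi=\sum_R\psi_R$
satisfies
\[
 \|\br x^u\psi\|_{L^{p'}}\lesssim
 \big\|\big(R^\kappa\lambda_R^{-\ell}M_R^{1/2}\|z_R\|_2\big)_R\big\|_{p'},
\]
and for all $F\in W^{\ell,p}(\omega)$,
\begin{equation}\label{eq:dual}
 \Big|\int F\,\partial_1^\ell\psi\dd x\Big|
 \le\|F\|_{W^{\ell,p}(\omega)}\|\br x^u\psi\|_{L^{p'}}.
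\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The summands in \eqref{eq:psi} are supported in cones that meet only at
the origin. In each cone $|\xi'|\lesssim|\xi_1|$, and the slice at height
$\xi_1$ has volume at most $(|\xi_1|/M)^{d-1}$. A derivative of order $i$ of
the factor $V(M(\xi'/\xi_1-y))$ is $O((M/|\xi_1|)^i)$. Since $U$ vanishes to
order greater than $K$, we have $\hat\Psi\in C^K$. On the cone of $y$, for
$|\alpha|\le K$,
\[
 M^{-|\alpha|}|\partial^\alpha\hat\Psi(\xi)|
 \lesssim\br{\xi_1}^{-d}\sum_{i\le K}M^{-i}|Z_y^{(i)}(\xi_1)|.
\]
Parseval's identity on each period of $Z_y$ and Plancherel's theorem give
$\|\br{x/M}^K\Psi\|_{L^2}\lesssim M^{(1-d)/2}\|z\|_2$. Rescaling proves $(i)$.
The same argument shows that $\psi$ is smooth and that
$\br x^K\partial_1^i\psi\in L^2$ for every $i$.

$(ii)$ The integrals converge because $K>m+d/2$. The image of the measure
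$\partial_1^\ell\psi\dd x$ under $x\mapsto w\cdot x$ has Fourier transform
$\rho\mapsto\widehat{\partial_1^\ell\psi}(\rho w)$. This vanishes if $w_1=0$.
For $w=(1,y')$ it is the Fourier transform of
$\sum_yV(M(y'-y))\sum_jz_{y,j}\lambda\phi(\lambda t-j)$.

$(iii)$ By $(i)$ and H\"older's inequality on $\A_k$,
\[
 \|\br x^u\psi_R\|_{L^{p'}(\A_k)}\lesssim
 R^\kappa\lambda_R^{-\ell}M_R^{1/2}\|z_R\|_2\;
 (2^k/R)^{\kappa+d/2}\br{2^k/R}^{-K}.
\]
The product of the last two factors decays geometrically in $|k-\log_2R|$, so
Young's inequality for sequences proves the norm bound. In the same way,
$\br x^u\partial_1^i\psi\in L^{p'}$ for $i\le\ell$. We can therefore insert a
cutoff, integrate by parts and pass to the limit. H\"older's inequality then
gives \eqref{eq:dual}.
\end{proof}

\subsection{The Exponent and the Case $s=\kappa$}

\begin{proposition}[Multiscale Lower Bound]\label{prop:lower}
Let $M$ be a positive multiple of $2(q+1)$, let $1\le J\le M^{d-1}$ be an
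integer, and let $\mathcal R\subset[1,M]$ consist of $S\ge1$ powers of $8$.
Suppose that $N\le J/2$, or that $\varrho$ is tame and $N\le cJSM$ for a
sufficiently small constant $c>0$. Then
\[
 E_N\gtrsim J^{-1/2}\,\big\|\big(R^\kappa(M/R)^s\big)_{R\in\mathcal R}\big\|_{p'}^{-1}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: The target.} Let $\mathcal Y$ consist of $J$ points of
$M^{-1}\Z^{d-1}\cap[0,1)^{d-1}$, and put $\lambda_R=M/R$. Choose a real
$\eta\in C_c^\infty((\frac12,4))$ with $\eta=1$ on $[1,3]$. Define
\[
 h(t)=\sum_{R\in\mathcal R}\lambda_R^{-\ell-s}\eta(t/R)\cos(\pi\lambda_Rt),\qquad
 f(x)=\frac1{SJ}\sum_{y\in\mathcal Y}h(x_1+y\cdot x').
\]
The summands of $h$ have disjoint supports. Their univariate Barron norms of
order $\ell+s$ are bounded, because $R,\lambda_R\ge1$. So $f$ is an admissible
target.

Let $\mathcal I$ be the set of pairs $(R,j)$ such that $R\in\mathcal R$,
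$M<j\le2M$ and $q+1$ divides $j$. It has $P=SM/(q+1)$ elements. The
corresponding intervals $I_{\lambda_R,j}\subset[R,3R]$ are pairwise disjoint.
By \eqref{eq:cos}, $T_{\lambda_R,j}h=(-1)^jc_0\lambda_R^{-\ell-s}$. For
$\iota=(R,j)\in\mathcal I$ put
$\widetilde T_\iota g=T_{\lambda_R,j}g/T_{\lambda_R,j}h$.

\emph{Step 2: One cell.} Call a cell good if it contains no neuron of the given
network $f_N$, or if $\varrho$ is tame and it contains at most
$P/(4C_\varrho(q+1))$ neurons. Under either hypothesis, at least $J/2$ cells
are good. Let $g$ be a linear combination of the profiles in a good cell. We
claim that
\begin{equation}\label{eq:l1}
 \sum_{\iota\in\mathcal I}|1-\widetilde T_\iota g|\ge P/4.
\end{equation}
The function $\tilde g=\Delta_{1/M}^qg$ is a network with at most $q+1$ times
as many neurons as $g$. So it has at most $P/4$ sign changes. Since
$\Delta_{R/M}g=\sum_{i=0}^{R-1}(\Delta_{1/M}g)(\cdot+i/M)$, formula
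\eqref{eq:T} shows that $T_{\lambda_R,j}g$ is the integral of $\tilde g$
against a positive measure on $I_{\lambda_R,j}$. Note that the same function
$\tilde g$ serves for all $R$.

Group $\mathcal I$ into $P/2$ pairs $\{(R,j),(R,j+q+1)\}$, and recall that
$q+1$ is odd. If $\widetilde T_\iota g>0$ for both members of a pair, then
$\tilde g$ takes opposite signs on two neighboring intervals. This can happen
for at most $P/4$ pairs. Every other pair contributes at least $1$ to the sum,
which proves \eqref{eq:l1}.

By the Hahn--Banach theorem, for each good cell $y$ there are numbers
$b_{y,\iota}\in[-1,1]$ such that
\[
 \sum_\iota b_{y,\iota}\ge P/4,\qquad
 \sum_\iota b_{y,\iota}\widetilde T_\iota g=0
 \quad\text{for every profile $g$ in the cell}.
\]

\emph{Step 3: Conclusion.} Put $(z_R)_{y,j}=b_{y,(R,j)}/T_{\lambda_R,j}h$ if
$y$ is good and $(R,j)\in\mathcal I$, and $(z_R)_{y,j}=0$ otherwise. Let
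$\psi=\sum_R\psi_R$, with $M_R=M$ for all $R$. By Lemma~\ref{lem:test}$(ii)$,
\[
 \int f_N\,\partial_1^\ell\psi\dd x=0,\qquad
 \int f\,\partial_1^\ell\psi\dd x\ge\frac1{SJ}\cdot\frac J2\cdot\frac P4\gtrsim M.
\]
Since $\|z_R\|_2\lesssim\lambda_R^{\ell+s}(JM)^{1/2}$,
Lemma~\ref{lem:test}$(iii)$ gives
$\|\br x^u\psi\|_{L^{p'}}\lesssim J^{1/2}M\|(R^\kappa\lambda_R^s)_R\|_{p'}$.
Now apply \eqref{eq:dual} to $F=f-f_N$.
\end{proof}

\subsection{The Critical Weight for $p>2$}

For $p>2$ we use a target that is concentrated near a lattice, so that the
associated test function is small in $L^{p'}$. Dirichlet kernels play a similar
role in $n$-term trigonometric approximation \citep[see][]{DT}. In our setting
a single target is hard to approximate on about $\log N$ spatial scales, and
each scale needs its own neurons.

\begin{proposition}[Necessity of the Logarithm]\label{prop:log}
Let $d\ge2$, $p>2$ and $\kappa=1/2$, and let $\varrho$ be piecewise polynomial.
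Then $E_N\gtrsim N^{-1/2}(\log N)^{1/2+1/p}$ for every $s>0$.
\end{proposition}

\begin{proof}
Put $Y=\lceil N^{1/(2d-2)}\rceil$, $\mathcal Y=Y^{-1}\{0,\dots,Y-1\}^{d-1}$ and
$J=Y^{d-1}\asymp N^{1/2}$. The function
\[
 f(x)=\frac1J\sum_{y\in\mathcal Y}\cos\big(\pi(x_1+y\cdot x')\big)
\]
is an admissible target. Let $\delta=\frac13(\frac12-\frac1p)$, and let
$\mathcal R$ be the set of powers of $8$ in $[N^{1/2+\delta},N^{1/2+2\delta}]$.
For large $N$ it has $S\asymp\log N$ elements, all larger than $Y$. At scale
$R$ we use the parameters $M_R=R$ and $\lambda_R=1$.

\emph{Step 1: Removing the breakpoints.} Let $f_N\in\Sigma_N(\varrho)$. Call a
triple $(R,y,j)$ with $R<j\le2R$ bad if some neuron lies in the cell of $y$ at
scale $R$ and its profile has a breakpoint in $I_{1,j}$. Let $N_R$ be the
number of bad triples at scale $R$. A breakpoint belongs to at most $q+1$
intervals $I_{1,j}$. The index $j$ determines $R$, and the neuron then
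determines $y$. Hence $\sum_RN_R\lesssim N$.

Let $\psi_R^0$ have the coefficients $z_{y,j}=(-1)^j/R$. Let $\psi_R^1$ have
the same coefficients on the bad triples and zero elsewhere. Put
$\psi=\sum_R(\psi_R^0-\psi_R^1)$. The functionals $T_{1,j}$ annihilate
polynomials of degree less than $q$. So Lemma~\ref{lem:test}$(ii)$ and
\eqref{eq:cos} give
\begin{equation}\label{eq:pair}
 \int(f-f_N)\,\partial_1^\ell\psi\dd x
 =c_0\sum_R\Big(1-\frac{N_R}{JR}\Big)=c_0S-O(N^{-\delta}).
\end{equation}
By Lemma~\ref{lem:test}$(iii)$ and H\"older's inequality,
\begin{equation}\label{eq:psi1}
 \Big\|\br x^u\sum_R\psi_R^1\Big\|_{L^{p'}}
 \lesssim\big\|(N_R^{1/2})_R\big\|_{p'}\lesssim S^{1/2-1/p}N^{1/2}.
\end{equation}

\emph{Step 2: The main part.} Consider the Dirichlet kernels
\[
 Z(\rho)=\sum_{R<j\le2R}(-1)^je^{-\ii j\rho},\qquad
 \mathcal D(x')=\sum_{y\in\mathcal Y}e^{\ii y\cdot x'}.
\]
Let $\check V$ be the inverse Fourier transform of $V$. Inverting
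\eqref{eq:psi} gives
\[
 \psi_R^0(x)=\frac1{2\pi R}\int U(\rho)Z(\rho)e^{\ii\rho x_1}
 \Big(\frac{|\rho|}R\Big)^{d-1}\check V\Big(\frac{\rho x'}R\Big)\mathcal D(\rho x')\dd\rho.
\]
The mean of $|Z|$ over a period is $O(\log R)$. The function
$|\mathcal D(R\,\cdot)|$ has period $2\pi Y/R\le2\pi$ in each variable, and its
mean is $O((\log Y)^{d-1})$. Since $U$ and $\check V$ are Schwartz functions,
we get for every $x_1$
\[
 \int|\psi_R^0(x_1,x')|\dd x'
 \lesssim\frac1R\int|UZ|\dd\rho\int|\check V(x')\mathcal D(Rx')|\dd x'
 \lesssim\frac{(\log N)^d}R.
\]
Together with Lemma~\ref{lem:test}$(i)$, this shows that
\[
 \|\psi_R^0\|_{L^1(\A_k)}\lesssim\frac{2^k}R(\log N)^d,\qquad
 \|\psi_R^0\|_{L^2(\A_k)}\lesssim R^{-d/2}J^{1/2}\br{2^k/R}^{-K}.
\]
We now use $\|\cdot\|_{L^{p'}}\le\|\cdot\|_{L^1}^{1-2/p}\|\cdot\|_{L^2}^{2/p}$,
$u-d/p=1/2$ and $2K/p>u+1$:
\begin{align*}
 \|\br x^u\psi_R^0\|_{L^{p'}}
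 &\lesssim R^{1/2}J^{1/p}(\log N)^d\sum_{k\ge0}(2^k/R)^{u+1-2/p}\br{2^k/R}^{-2K/p}\\
 &\lesssim R^{1/2}J^{1/p}(\log N)^d\lesssim N^{1/2-\delta/2}(\log N)^d.
\end{align*}
The sum of these bounds over $R\in\mathcal R$ is $O(N^{1/2})$. With
\eqref{eq:psi1} we obtain
$\|\br x^u\psi\|_{L^{p'}}\lesssim S^{1/2-1/p}N^{1/2}$. The claim follows from
\eqref{eq:pair} and \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$ and $(iii)$]
We first apply Proposition~\ref{prop:lower} with a single scale. Take $R=1$ if
$s\le\kappa$, and otherwise the largest power of $8$ not exceeding $M$. Then
$R^\kappa(M/R)^s\asymp M^a$, and the bound reads $E_N\gtrsim J^{-1/2}M^{-a}$.
In each of the following choices, $M$ is taken with a sufficiently large
constant.

For $d\ge2$, the choice $J=M^{d-1}$ and $M\asymp N^{1/(d-1)}$ gives $N\le J/2$
and proves $(iii)$.

Now let $\varrho$ be tame. The choice $J=1$, $M\asymp N$ gives
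$E_N\gtrsim N^{-a}$. The choice $J=M^{d-1}$, $M\asymp N^{1/d}$ gives
$E_N\gtrsim N^{-1/2-(2a-1)/(2d)}$. Hence $E_N\gtrsim N^{-\theta}$ in all cases.

If $s=\kappa>1/2$, we also take $M\asymp(N/\log N)^{1/d}$ and $J=M^{d-1}$, and
let $\mathcal R$ contain all powers of $8$ in $[1,M]$. Then $S\asymp\log N$ and
\[
 E_N\gtrsim M^{-(d-1)/2-a}S^{-1/p'}\asymp N^{-\theta}(\log N)^{\theta-1/p'}.
\]
Together with $E_N\gtrsim N^{-\theta}$, this settles the first case of
\eqref{eq:gamma}. The second case is Proposition~\ref{prop:log}.
\end{proof}

\end{document}
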